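# Smooth Insertion between Marginal and Performance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the marginal function $m$ of one smooth perturbation lies below the performance function $p$ of another, the parameter ranging over a Banach space $W$. We ask whether a smooth function can be inserted between them. For pairs with $m<p$, a $C^k$ function can always be inserted if and only if $W$ admits $C^k$ partitions of unity. When contact is allowed, a $C^1$ function can be inserted if $W^*$ is separable or $W$ is superreflexive. On every non-Asplund space, differentiable insertion can fail in all neighborhoods of a contact point. As an application, a Banach space not containing $c_0$ satisfies the local form of Ilmanen's lemma if and only if it has an equivalent 2-uniformly smooth norm.

## 1 Introduction

Optimal value functions often come in pairs. When a minimization problem and a dual problem depend on a parameter $w$ in a real Banach space $W$, their values are a performance function and a marginal function,

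$$p(w):=\inf_{x\in X}f^+(w,x),\qquad m(w):=\sup_{x\in X'}f^-(w,x),$$

and weak duality says that $m\le p$. Following Ekeland and Lebourg [7], Penot [18] gave local assumptions on the perturbations under which such functions are generically strictly differentiable when $W$ is an Asplund space. Under these assumptions, and in any Banach space, both functions are strictly differentiable wherever $m=p$ (Lemmas 2.1 and 2.2). We ask whether some function $\varphi$ with $m\le\varphi\le p$ is strictly differentiable everywhere, that is, of class $C^1$.

The closest results are versions of Ilmanen's lemma [12], which inserts a function with locally Lipschitzian derivative between a locally semiconvex function and a larger, locally semiconcave one on $\mathbb R^n$. See [9] for manifolds and [3] for Hilbert spaces. Kryštof [14] proved that when a single modulus of semiconvexity and semiconcavity is valid on the whole space, insertion is possible in *every* normed space, even one without smooth bump functions. He obtained the local statement in Hilbert spaces [14], and then in some superreflexive spaces, including $L^r$ for $2\le r<\infty$ [15]. We know of no earlier example in which the local statement fails. The assumptions of [18] need not provide any modulus in infinite dimensions, even locally.

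We show that under local assumptions the geometry of $W$ is decisive. Smooth partitions of unity obviously suffice when $m<p$. Our main result, Theorem 3.5, is that they are also necessary, in an arbitrary Banach space.

Section 4 allows contact. There $C^1$ insertion is proved when $W^*$ is separable or $W$ is superreflexive, and it is shown to fail locally in every non-Asplund space. This settles the question for separable spaces. Section 5 characterizes the spaces without $c_0$ in which Ilmanen's lemma holds. In particular, the range $2\le r<\infty$ in [15] is sharp for the linear modulus.

Differentiability is meant in the sense of Fréchet, and $W_0$ is an open subset of $W$. We write $f_x:=f(\cdot,x)$, $[h>r]:=\{w:h(w)>r\}$, and $B(w,r)$ for an open ball.

## 2 Preliminaries

Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing. A function $h$ is *$\omega$-convex* on a convex set if, for $u,v$ in that set and $\lambda\in[0,1]$,

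$$h(\lambda u+(1-\lambda)v)\le\lambda h(u)+(1-\lambda)h(v)+\lambda(1-\lambda)\|u-v\|\,\omega(\|u-v\|).\tag{2.1}$$

It is *approximately convex* on $W_0$ [17] if for every constant $\varepsilon>0$ it is $\varepsilon$-convex on some ball around each point. It is *locally semiconvex* if around each point (2.1) holds with $\omega(t)=Kt$ for some $K$. The concave notions are obtained by changing signs.

Inequality (2.1) passes to real-valued suprema of arbitrary families. If $\|Dh(u)-Dh(v)\|\le\omega(\|u-v\|)$ on a convex set, then $h$ is both $\omega$-convex and $\omega$-concave there.

The hypotheses of the first lemma are those placed on the perturbation in [18, Theorem 5.5].

**Lemma 2.1** *Suppose that the functions $f_x$ are finite and lower semicontinuous on $W_0$, that $p=\inf_xf_x$ is finite, and that at each $u\in W_0$ the following hold:*

(e) *for each $\varepsilon>0$ there are $\alpha,\eta>0$ such that $\|Df_x(v)-Df_x(u)\|\le\varepsilon$ whenever $v\in B(u,\eta)$ and $f_x(u)\le p(u)+\alpha$;*

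(f) *there are $c,\delta>0$ such that $Df_x(v)$ exists and has norm at most $c$ whenever $v\in B(u,\delta)$ and $f_x(v)\le p(u)+\delta$.*

*Then $p$ is locally Lipschitzian and approximately concave.*

**Proof** Given $u$ and $\varepsilon$, take $B:=B(u,\rho)\subset W_0$ with $\rho\le\min(\eta,\delta)$ and $6c\rho\le\min(\alpha,\delta)$. Let $M$ be the set of $x$ for which $f_x(v)\le p(u)+2c\rho$ at some $v\in B$.

For such $x,v$ and for $w\in B$, the set of $t\in[0,1]$ with
$$f_x(v+t(w-v))\le f_x(v)+2ct\|w-v\|$$
is closed, and by (f) its largest element is $1$. Hence $f_x\le p(u)+6c\rho$ on $B$. By (f) and (e), $f_x$ is then Lipschitzian with rate $c$ and $2\varepsilon$-concave on $B$.

Using almost minimizers of $f(u,\cdot)$, we get $p\le p(u)+c\rho$ on $B$. Thus $p=\inf_{x\in M}f_x$ on $B$, and the conclusion follows. ■

For this reason our positive results are stated for approximately convex and approximately concave functions. Our negative results use a narrower class of perturbations. We call $f$ *regular* if all the $f_x$ are of class $C^1$ and the family $(Df_x)_{x\in X}$ is locally uniformly bounded and equicontinuous at every point. A regular perturbation satisfies (e) and (f), and so does its opposite.

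**Lemma 2.2** *Let $m\le p$ be locally Lipschitzian on $W_0$, with $m$ approximately convex and $p$ approximately concave. If $m(z)=p(z)$, then $m$ and $p$ are strictly differentiable at $z$, with the same derivative.*

**Proof** Let $\partial$ denote the Clarke subdifferential. On an open ball where $m$ is $\varepsilon$-convex, (2.1) and the definition of $\partial$ give, as in [5],

$$\langle u^*,v-u\rangle\le m(v)-m(u)+\varepsilon\|v-u\|\qquad\forall u^*\in\partial m(u).\tag{2.2}$$

The same holds for $-p$. Let $z^*\in\partial m(z)$ and $y^*\in\partial p(z)$. For every $\varepsilon>0$ and all $v$ near $z$,
$$\langle z^*,v-z\rangle-\varepsilon\|v-z\|\le m(v)-m(z)\le p(v)-p(z)\le\langle y^*,v-z\rangle+\varepsilon\|v-z\|.$$
Hence $\partial m(z)=\partial p(z)=\{z^*\}$.

We may suppose that $z=0$, $z^*=0$ and $m(0)=0$, so that $|m(v)|\le\varepsilon\|v\|$ near $0$. Applying (2.2) with $\|v-u\|=\|u\|$ gives $\|u^*\|\le4\varepsilon$ for $u$ near $0$ and $u^*\in\partial m(u)$. By the mean value theorem, $m$ is Lipschitzian with rate $4\varepsilon$ near $0$. The argument for $p$ is the same. ■

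We need the following Lipschitzian form of Kryštof's global theorem.

**Lemma 2.3** ([14]) *Suppose $\omega(t)\to0$ as $t\to0_+$. Let $m\le p$ on $W$, where $m$ is $\omega$-convex and Lipschitzian with rate $L$, and $p$ is $\omega$-concave. Then some $C^1$ function $\varphi$, Lipschitzian with rate $L$, satisfies $m\le\varphi\le p$. If $\omega(t)=Kt$, then $D\varphi$ is Lipschitzian.*

**Proof** Let $\varphi$ be the greatest $\omega$-convex minorant of $p$ that is Lipschitzian with rate $L$. For $v\in W$ and $\lambda\in[0,1]$, the function
$$w\mapsto\lambda\varphi(w+(1-\lambda)v)+(1-\lambda)\varphi(w-\lambda v)-\lambda(1-\lambda)\|v\|\omega(\|v\|)$$
is another such minorant. It is therefore at most $\varphi$, which means that $\varphi$ is $\omega$-concave. By Lemma 2.2, $\varphi$ is of class $C^1$.

If $\omega(t)=Kt$, we have $|\varphi(v)-\varphi(u)-D\varphi(u)(v-u)|\le K\|v-u\|^2$. Using this for the pairs $(u,v)$, $(u,v+h)$ and $(v,v+h)$, with $\|h\|=\|u-v\|$, gives $\|D\varphi(u)-D\varphi(v)\|\le6K\|u-v\|$. ■

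Consider the following approximation property of $W$.

(A) There is a constant $C$ such that every Lipschitzian function on $W$ with rate $L$ is a uniform limit of $C^1$ functions that are Lipschitzian with rate $CL$.

Property (A) holds when $W^*$ is separable [11]. It also holds for superreflexive spaces, by the next lemma; compare [4]. A norm is *2-uniformly smooth* if its modulus of smoothness is $O(t^2)$, or equivalently if its derivative is Lipschitzian on the unit sphere [6, Chapter IV].

**Lemma 2.4** *A space with an equivalent uniformly smooth norm has property* (A). *If this norm is 2-uniformly smooth, the approximations can be chosen with Lipschitzian derivatives.*

**Proof** We work with the given norm. Let $k:=\theta(\|\cdot\|)$, where $\theta$ is a symmetric mollification of $t\mapsto\max(t,1/2)$ with radius $1/4$. Then $k$ is Lipschitzian with rate $1$, $k\ge\|\cdot\|$ and $k(0)=1/2$. Moreover $Dk$ is uniformly continuous, and it is Lipschitzian in the second case.

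If $h$ is Lipschitzian with rate $1$, then
$$h-\tfrac12\le\sup_x\,\big(h(x)-k(\cdot-x)\big)\le h\le\inf_x\,\big(h(x)+k(\cdot-x)\big)\le h+\tfrac12.$$
Apply Lemma 2.3 to the two envelopes, and rescale. ■

## 3 Insertion and Partitions of Unity

In this section $\mathcal S$ is either one of the classes $C^k$, $1\le k\le\infty$, or the class $C^{1,1}_{\rm loc}$ of functions with locally Lipschitzian derivative. A regular perturbation is *of class $\mathcal S$* if each $f_x$ is in $\mathcal S$ and, when $\mathcal S\ne C^1$, the maps $Df_x$ are locally Lipschitzian uniformly in $x$.

An open set *admits $\mathcal S$-partitions of unity* if each of its open covers is refined by the sets $[\psi_i\ne0]$ of a locally finite partition of unity $(\psi_i)$ of class $\mathcal S$.

Let $\mathcal U$ be the family of countable unions of sets $[c\ne0]$ with $c\in\mathcal S(W)$. It is stable under translations, dilations, countable unions and finite intersections. By summing squares, one sees that it is also stable under locally finite unions. We call a family of sets *separated* if the distances between its members are bounded away from $0$. Such a family is locally finite.

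Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $E=\bigcup_n[c_n\ne0]\in\mathcal U$ we associate the functions

$$\chi_n:=\chi\big(n(c_1^2+\dots+c_n^2)\big).\tag{3.1}$$

Each $\chi_n$ equals $1$ on a neighborhood of $W\setminus E$. Each point of $E$ has a neighborhood on which all but finitely many $\chi_n$ vanish.

It follows that $u^{-1}(J)\in\mathcal U$ whenever $u\in\mathcal S(E)$ and $J\subset\mathbb R$ is open. Indeed, take $\zeta\in C^\infty(\mathbb R)$ with $[\zeta\ne0]=J$, and extend the functions $(1-\chi_n)\zeta(u)$ by $0$.

The next lemma is a form of Toruńczyk's criterion [21]. We recall the construction, which uses the covering device of [19], since it is needed again in Section 4.

**Lemma 3.1** *The space $W$ admits $\mathcal S$-partitions of unity if and only if every open set belongs to $\mathcal U$. In that case every open subset of $W$ admits them.*

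**Proof** Suppose that partitions of unity exist, and let $U\neq W$ be open. For each $n$ they provide a function in $\mathcal S(W)$ which vanishes off $U$ and is positive on $[d(\cdot,W\setminus U)\ge1/n]$. Hence $U\in\mathcal U$.

Conversely, let $(V_i)$ be a well-ordered family of open sets with union $W_0$. For $n\ge1$ put

$$F_{n,i}:=\{w:B(w,2^{-n})\subset V_i\}\setminus\bigcup_{j<i}V_j,\qquad U_{n,i}:=[d(\cdot,F_{n,i})<2^{-n}/3].\tag{3.2}$$

The sets $F_{n,i}$ cover $W_0$, we have $U_{n,i}\subset V_i$, and for each $n$ the family $(U_{n,i})_i$ is separated.

Take the functions $1-\chi_l$ associated with each $U_{n,i}$, and renumber the pairs $(n,l)$ by a single index $n$. We obtain functions $c_{n,i}\in\mathcal S(W)$ with values in $[0,1]$ that vanish off $V_i$. For fixed $n$ the sets $[c_{n,i}\neq0]$ are separated, and the interiors of the sets $[c_{n,i}=1]$ cover $W_0$. The functions

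$$\psi_{n,i}:=c_{n,i}\prod_{l<n}\Big(1-\sum_jc_{l,j}\Big)\tag{3.3}$$

form the required partition of unity on $W_0$. ■

In particular, $\mathcal S$-partitions of unity exist if all distance functions are uniform limits of functions of class $\mathcal S$.

The following construction is the source of all our obstructions. It shows that a bounded smooth function given outside a convex set is, slightly farther out, the common value of a globally defined pair $m\le p$. To insert a function is then to extend across the convex set.

**Lemma 3.2** *Let $X\subset W^*$ be nonempty and bounded, let $\nu(w):=\sup_{x\in X}\langle x,w\rangle$, and let $a<b$. Let $g:[\nu>a]\to[0,1]$ be of class $\mathcal S$. Then there are regular perturbations $f^\pm:W\times X\to[0,1]$ of class $\mathcal S$ such that $m=\sup_xf^-_x$ and $p=\inf_xf^+_x$ satisfy*
$$m\le p\ \text{ on }W,\qquad m=p=g\ \text{ on }[\nu\ge b].$$
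*If $Dg$ is bounded, then the maps $Df_x^\pm$ are uniformly bounded.*

**Proof** Choose $a'\in(a,b)$ and a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,a']$ and to $1$ on $[b,\infty)$. Set
$$f^-(w,x):=\theta(\langle x,w\rangle)\,g(w),\qquad f^+(w,x):=1-\theta(\langle x,w\rangle)\,(1-g(w)),$$
the products being $0$ on $[\nu\le a]$.

These functions are constant on the open set $[\nu<a']$. On the open set $[\nu>a]$ the product rule gives the stated regularity, since $X$ is bounded. Finally,
$$m=\theta(\nu)g,\qquad p=1-\theta(\nu)(1-g)=m+1-\theta(\nu).\qquad■$$

Consider the following weak insertion property.

(I) If $m$ and $p$ are the marginal and performance functions of two bounded regular perturbations of class $\mathcal S$ on $W$, and $m+\frac12\le p$, then $m\le\varphi\le p$ for some $\varphi\in\mathcal S(W)$.

**Proposition 3.3** *Suppose* (I) *holds. Then $[\nu>r]$ and $[\nu<r]$ belong to $\mathcal U$ for every continuous seminorm $\nu$ on $W$ and every $r>0$.*

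**Proof** *Step 1.* We show that $[\nu>1]\in\mathcal U$ implies $[\nu<1]\in\mathcal U$. We may suppose $\nu\ne0$.

Fix $a\in(0,1)$, and let $\chi_n$ be the functions (3.1) associated with $E:=[\nu>a]\in\mathcal U$. The function $\tau:=\sum_n\chi_n$ is of class $\mathcal S$ on $E$ and tends to $+\infty$ at every boundary point of $E$. Apply Lemma 3.2 with
$$g:=\sin^2\tau,\qquad b:=1,\qquad X:=\{x\in W^*:x\le\nu\},$$
and then apply (I) to $m-\frac14$ and $p+\frac14$. We obtain $\varphi\in\mathcal S(W)$ with $|\varphi-g|\le\frac14$ on $[\nu\ge1]$. Thus
$$D:=\{w\in E:|\varphi(w)-g(w)|>\tfrac14\}$$
belongs to $\mathcal U$ and is contained in $[a<\nu<1]$.

Let $0<\nu(w)\le a$. As $t$ decreases to $a/\nu(w)$, the value $g(tw)$ keeps returning to both $0$ and $1$, whereas $\varphi(tw)$ converges. Hence $tw\in D$ for some $t>1$. As $D$ is open, $t$ can be taken rational. Therefore
$$[0<\nu\le a]\subset\bigcup_{t\in\mathbb Q,\ t>1}t^{-1}D\subset[0<\nu<1].$$
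Letting $a$ run through a sequence tending to $1$, we get $V:=[0<\nu<1]\in\mathcal U$. If $\nu(e)=\frac14$, then $[\nu<1]=V\cup(e+\frac12V)\in\mathcal U$.

*Step 2.* Write $\nu=\sup_{\alpha<\lambda}|x_\alpha|$, where $\lambda$ is an ordinal and $x_\alpha\in W^*$. Put $\nu_\beta:=\sup_{\alpha<\beta}|x_\alpha|$, with $\nu_0:=0$. We prove the assertion for $\nu_\beta$ by induction on $\beta\le\lambda$.

Suppose it holds for all $\alpha<\beta$. For $\alpha<\beta$ and rationals $1<s<t$, the set
$$V_{\alpha,s,t}:=[\nu_\alpha<s]\cap[|x_\alpha|>t]$$
belongs to $\mathcal U$. The union of these sets is $[\nu_\beta>1]$, as one sees by taking the first $\alpha$ with $|x_\alpha(w)|>1$.

For fixed $s,t$ they form a separated family. Indeed, if $\alpha<\alpha'$, $v\in V_{\alpha,s,t}$ and $v'\in V_{\alpha',s,t}$, then
$$\nu(v-v')\ge|x_\alpha(v)|-|x_\alpha(v')|>t-s.$$
Hence $[\nu_\beta>1]\in\mathcal U$. Step 1 and dilations complete the induction. ■

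It remains to pass from seminorms to arbitrary open sets. A criterion of this kind was obtained by Frontisi [10] for spaces with a locally uniformly rotund norm. The argument below needs no rotundity.

**Proposition 3.4** *If $[\nu>r]$ and $[\nu<r]$ belong to $\mathcal U$ for all continuous seminorms $\nu$ and all $r>0$, then every open set belongs to $\mathcal U$.*

**Proof** Fix $r>0$. Call a set *good* if it is covered by countably many locally finite families of members of $\mathcal U$ of diameter at most $2r$. We show that $[d(\cdot,Y)<r]$ is good for every linear subspace $Y$, by induction on the density character $\kappa$ of $Y$.

If $Y$ is separable, countably many open balls of radius $r$ suffice. Otherwise let $(y_\alpha)_{\alpha<\kappa}$ be dense in $Y$. For $\beta<\kappa$ let $d_\beta$ be the distance to the span of $\{y_\alpha:\alpha<\beta\}$. Each $d_\beta$ is a continuous seminorm, and $[d_\beta<r]$ is good by the induction hypothesis. For rationals $0<s<t<r$ put
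$$V_{\alpha,s,t}:=[d_{\alpha+1}<s]\cap[d_\alpha>t]\in\mathcal U.$$

If $d(w,Y)<r$, the first $\beta$ with $d_\beta(w)<r$ is $0$ or a successor. Thus the sets $V_{\alpha,s,t}$, together with $B(0,r)$, cover $[d(\cdot,Y)<r]$. For fixed $s,t$ they are separated, because for $\alpha<\alpha'$ we have $d_{\alpha'}<s$ on $V_{\alpha,s,t}$ and $d_{\alpha'}>t$ on $V_{\alpha',s,t}$.

Let $\mathcal A_{\alpha,n}$, $n\ge1$, be locally finite families showing that $[d_{\alpha+1}<r]$ is good. For fixed $s,t,n$ the family
$$\{V_{\alpha,s,t}\cap A:\alpha<\kappa,\ A\in\mathcal A_{\alpha,n}\}$$
is locally finite. This completes the induction.

Taking $Y=W$ and $r=1,\frac12,\frac13,\dots$, we obtain a base of the topology which is a countable union of locally finite subfamilies of $\mathcal U$. Hence every open set is in $\mathcal U$. ■

We can now state the main result.

**Theorem 3.5** *For any Banach space $W$ the following assertions are equivalent:*

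(a) *$W$ admits $\mathcal S$-partitions of unity;*

(b) *for any continuous functions $m<p$ on an open set $W_0$ there is $\varphi\in\mathcal S(W_0)$ with $m\le\varphi\le p$;*

(c) *marginal and performance functions have the insertion property* (I).

**Proof** If $m<p$ are continuous, a constant can be inserted near each point. Under (a), Lemma 3.1 lets us glue these constants, which gives (b). The functions in (I) are locally Lipschitzian, so (b) implies (c). Finally, (c) implies (a) by Propositions 3.3 and 3.4 and Lemma 3.1. ■

## 4 Insertion at Contact Points

When $m$ and $p$ touch, the derivative of the inserted function must be controlled near the contact set. We use the gluing scheme of the $C^1$ extension theorems in [1], [13].

**Theorem 4.1** *Suppose $W$ has property* (A), *as it does when $W^*$ is separable or $W$ is superreflexive. Let $m\le p$ be locally Lipschitzian on $W_0$, with $m$ approximately convex and $p$ approximately concave. Then $m\le\varphi\le p$ for some $\varphi\in C^1(W_0)$.*

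**Proof** Put $Z:=[m=p]$, $G:=[m<p]$ and $h:=(m+p)/2$. Since (A) gives $C^1$ partitions of unity, Theorem 3.5 allows us to suppose $Z\ne\varnothing$. By Lemma 2.2, $h$ is strictly differentiable at each point of $Z$. In particular, $Dh$ is continuous on $Z$.

For $a\in G$ choose $z_a\in Z$ with $\|a-z_a\|\le2d(a,Z)$. Choose also a ball $V_a:=B(a,r_a)\subset G$, with $r_a\le d(a,Z)/2$, on which $h$ is Lipschitzian and $p-m\ge\gamma_a$ for some $\gamma_a>0$. Let $L_a$ be the least Lipschitz rate of $h-Dh(z_a)$ on $V_a$.

Form the sets (3.2) for the cover $(V_a)$ of $G$. By (A), each function $d(\cdot,F_{n,a})$ with $F_{n,a}\ne\varnothing$ is within $2^{-n-4}$ of a $C^1$ function $d_{n,a}$ with Lipschitz rate $C$. The function $c_{n,a}:=\chi(2^{n+3}d_{n,a})$ equals $1$ near $F_{n,a}$ and vanishes off $U_{n,a}$. We put $c_{n,a}:=0$ if $F_{n,a}$ is empty.

Formula (3.3) now gives a $C^1$ partition of unity $(\psi_{n,a})$ on $G$ with $\|D\psi_{n,a}\|\le K_n$, where $K_n>0$ does not depend on $a$. For each $n$, at most one $\psi_{n,a}$ is not identically zero near a given point.

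Extend $h-Dh(z_a)$ from $V_a$ to $W$ with the same Lipschitz rate, and use (A) again. We find $g_{n,a}\in C^1(W)$ with
$$\|Dg_{n,a}-Dh(z_a)\|\le CL_a,\qquad|g_{n,a}-h|\le\min(\gamma_a/2,\ 2^{-n}r_a/K_n)\ \text{ on }V_a.$$
Set $\varphi:=\sum\psi_{n,a}g_{n,a}$ on $G$ and $\varphi:=h$ on $Z$. Then $|\varphi-h|\le(p-m)/2$, that is, $m\le\varphi\le p$. By Lemma 2.2, $\varphi$ is differentiable at each $z\in Z$, with derivative $Dh(z)$. On $G$ it is of class $C^1$, and

$$D\varphi=\sum\psi_{n,a}Dg_{n,a}+\sum(g_{n,a}-h)D\psi_{n,a}.\tag{4.1}$$

Let $z\in Z$ and $w\in V_a$. Then $d(a,Z)\le2\|w-z\|$, so that
$$r_a\le\|w-z\|,\qquad V_a\subset B(z,3\|w-z\|),\qquad\|z_a-z\|\le6\|w-z\|.$$
The second sum in (4.1) thus has norm at most $\|w-z\|$ at $w$. By strict differentiability, as $w\to z$ we have $L_a\to0$ and $Dh(z_a)\to Dh(z)$, uniformly over those $a$ for which $w\in V_a$. Hence $D\varphi(w)\to Dh(z)$. ■

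Theorem 3.5 already shows that global $C^1$ insertion fails in every non-Asplund space, since such a space has no differentiable bump function [7]. In fact it fails locally, and for Lipschitzian data.

**Theorem 4.2** *Let $W$ be a Banach space which is not an Asplund space. There are regular perturbations on $W$ whose marginal and performance functions $m,p$ are bounded and Lipschitzian, satisfy $m\le p$ and $m(0)=p(0)$, and admit no differentiable function between them on any neighborhood of $0$.*

**Proof** Let $Y$ be a closed separable subspace with nonseparable dual. Stegall's theorem [20, Theorem 1] provides a subset $\Delta$ of the unit sphere of $Y^*$ which is weak\* homeomorphic to $\{0,1\}^{\mathbb N}$, with cylinder sets $\Delta_\sigma$ indexed by finite binary words. It also provides vectors $y_\sigma\in Y$ such that
$$\|y_\sigma\|\le\tfrac32,\qquad|\langle x,y_\sigma\rangle-1_{\Delta_\sigma}(x)|\le\tfrac1{20}\quad\forall x\in\Delta.$$
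For $i=0,1$, extend a weak\* dense sequence of $\Delta_i$ to norm one functionals $x_{i,j}$ on $W$. Put $\nu^i:=\sup_jx_{i,j}$ and $\nu:=\max(\nu^0,\nu^1)$. On $Y$, the function $\nu^i$ is the maximum over $\Delta_i$.

*Step 1.* We claim that if $\psi$ is differentiable on $B:=B(0,31)$ and $i\in\{0,1\}$, then some $y\in B$ satisfies

$$\nu^i(y)\ge4,\qquad\nu^{1-i}(y)\le1,\qquad\psi(y)\le\psi(0)+\tfrac14.\tag{4.2}$$

This is a variant of the rough norm argument of [16]. By symmetry we take $i=0$. Let $Q$ be the closed set of $y\in Y$ such that
$$\nu^0(y)\le5,\quad\|y\|\le6\nu^0(y),\quad\nu^1(y)\le\tfrac15\nu^0(y),\quad\psi(y)\le\psi(0)+\tfrac1{20}\nu^0(y).$$
It contains $0$. Ekeland's principle gives $y\in Q$ with
$$\nu^0(y')\le\nu^0(y)+\tfrac1{10}\|y'-y\|\qquad\forall y'\in Q.$$
It suffices to show that $\nu^0(y)\ge4$, so suppose the contrary.

For small $t>0$ choose $\Delta_\sigma\subset\Delta_0$ on which $\langle\cdot,y\rangle\ge\nu^0(y)-t/4$. Let $v:=\pm(y_{\sigma0}-y_{\sigma1})$, with the sign chosen so that $D\psi(y)v\le0$. Then $\|v\|\le3$. Moreover $\langle\cdot,v\rangle\ge\frac9{10}$ on one half of $\Delta_\sigma$, and $\langle\cdot,v\rangle\le\frac1{10}$ on $\Delta_1$.

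In passing from $y$ to $y+tv$, the function $\nu^0$ therefore increases by at least $t/2$. The norm, $\nu^1$ and $\psi$ increase by at most $3t$, $t/10$ and $o(t)$ respectively. Thus $y+tv\in Q$ for small $t$, and the choice of $y$ gives $t/2\le3t/10$, a contradiction.

*Step 2.* Choose $C^\infty$ functions $\nu^i_j$, Lipschitzian with rate $1$, such that
$$\max_{l\le j}x_{i,l}-2^{1-j}\le\nu^i_j\le\max_{l\le j}x_{i,l}-2^{-j}.$$
One may take $s^{-1}\log\sum_{l\le j}\exp(sx_{i,l})-2^{1-j}$ with $s$ large. As $j\to\infty$ these functions increase to $\nu^i$.

Let $\theta$ be a $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $0\le\theta'\le2$. Put $N^i_j:=\theta(\nu^i_j)$, $N^i_0:=0$ and
$$g:=\sum_{j\ge1}(N^0_j-N^0_{j-1})(1-N^1_j).$$
This function records which of the sequences $(\nu^0_j)$ and $(\nu^1_j)$ rises first. Its values lie in $[0,1]$. It equals $1$ where $\nu^0\ge4$ and $\nu^1\le1$, and it equals $0$ where $\nu^0\le1$.

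Near each point of $[\nu>2]$ the series reduces to its first $n$ terms, for some $n$, so $g$ is of class $C^\infty$ there. Summation by parts gives
$$Dg=\sum_{j<n}(N^1_{j+1}-N^1_j)DN^0_j+(1-N^1_n)DN^0_n-\sum_{j\le n}(N^0_j-N^0_{j-1})DN^1_j,$$
whence $\|Dg\|\le4$ on $[\nu>2]$.

Apply Lemma 3.2 with $X=\{x_{i,j}\}$, $a=2$ and $b=4$. We get perturbations $f^\pm$ with uniformly bounded derivatives and with value functions $m_0\le p_0$. No differentiable function $\psi$ satisfies

$$m_0\le\psi\le p_0+\tfrac14\quad\text{on }B.\tag{4.3}$$

Indeed, (4.2) for $\psi$ with $i=0$ would give $\psi(0)\ge\frac34$, whereas (4.2) for $-\psi$ with $i=1$ would give $\psi(0)\le\frac12$.

*Step 3.* Fix $e$ with $\nu(e)\ge5$, so that $m_0=p_0=g$ is smooth on $B(e,1)$. Put $r_k:=(31+\|e\|)^{-k}$ and
$$m(w):=\sum_{k\ge1}2^{-k}r_k\,m_0(e+w/r_k),\qquad p(w):=\sum_{k\ge1}2^{-k}r_k\,p_0(e+w/r_k).$$
These are the value functions of the perturbations $\sum_k2^{-k}r_kf^\pm(e+w/r_k,x_k)$, with $(x_k)\in X^{\mathbb N}$. The series of derivatives converge uniformly in all variables. Hence these perturbations are regular, and $m,p$ are bounded and Lipschitzian. Clearly $m\le p$ and $m(0)=p(0)$.

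Suppose that a differentiable function $\varphi$ lies between $m$ and $p$ on $B(0,r_{k-1})$. On that ball the first $k-1$ terms of the two series have the same smooth sum $\Sigma$. The terms after the $k$-th are nonnegative and add up to at most $2^{-k}r_k/4$. Hence
$$\psi(y):=2^kr_k^{-1}(\varphi-\Sigma)\big(r_k(y-e)\big)$$
is differentiable on $B$ and satisfies (4.3), which is impossible. ■

Lemma 2.1 and Theorems 4.1 and 4.2 together answer our question for separable spaces.

**Corollary 4.3** *For a separable Banach space $W$ the following assertions are equivalent:*

(a) *$W$ is an Asplund space;*

(b) *whenever $p$ and $-m$ are performance functions on an open set $W_0$ as in Lemma 2.1, and $m\le p$, a $C^1$ function can be inserted between $m$ and $p$;*

(c) *for every such pair, a differentiable function can be inserted on some neighborhood of each point.*

## 5 Application to Ilmanen's Lemma

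Say that $W$ has the *Ilmanen property* if, on every open subset, a $C^{1,1}_{\rm loc}$ function can be inserted between any continuous functions $m\le p$ with $m$ locally semiconvex and $p$ locally semiconcave. Such functions are locally Lipschitzian [17].

**Theorem 5.1** *Let $W$ be a Banach space.*

(i) *If $W$ has the Ilmanen property, it admits $C^{1,1}_{\rm loc}$ partitions of unity.*

(ii) *The converse holds if $W=C_0(K)$ for a locally compact space $K$, or if $W$ contains no isomorphic copy of $c_0$.*

(iii) *If $W$ contains no isomorphic copy of $c_0$, it has the Ilmanen property if and only if it has an equivalent 2-uniformly smooth norm.*

**Proof** For regular perturbations of class $C^{1,1}_{\rm loc}$, the marginal function is locally semiconvex and the performance function is locally semiconcave. Thus the Ilmanen property implies (I), and (i) follows from Theorem 3.5.

Conversely, suppose $W$ admits $C^{1,1}_{\rm loc}$ partitions of unity. Suppose also that there is a bounded map $H:W\to W$, with bounded Lipschitzian derivative, which is the identity near $0$. Maps of this kind are used in [2] as substitutes for bump functions.

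Let $m\le p$ be as in the definition, and let $z$ be a point of their domain. For small $\rho>0$, the map $H_z(w):=z+\rho H((w-z)/\rho)$ takes its values in a ball on which $m$ and $-p$ are Lipschitzian and satisfy (2.1) with a linear $\omega$. The map $H_z$ is Lipschitzian, and for some constant $c$,
$$\|H_z(\lambda u+(1-\lambda)v)-\lambda H_z(u)-(1-\lambda)H_z(v)\|\le c\lambda(1-\lambda)\|u-v\|^2.$$
Hence Lemma 2.3 applies to $m\circ H_z\le p\circ H_z$, with a linear modulus. It gives a function with Lipschitzian derivative that lies between $m$ and $p$ near $z$. Gluing these functions by Lemma 3.1 proves the Ilmanen property.

In $C_0(K)$ one may take $H(w):=\zeta\circ w$, where $\zeta\in C^\infty(\mathbb R)$ has compact support and $\zeta(t)=t$ near $0$. If the norm is 2-uniformly smooth, one may take $H(w):=\chi(\|w\|)w$. In that case the partitions of unity exist by Lemmas 2.4 and 3.1, so $W$ has the Ilmanen property; compare [15].

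Finally, a space without $c_0$ which has a $C^{1,1}_{\rm loc}$ bump function has an equivalent 2-uniformly smooth norm, by a theorem of Fabian, Whitfield and Zizler ([8]; see [6, Section V.3]). Since partitions of unity provide such a bump function, (ii) and (iii) follow. ■

**Corollary 5.2** *An infinite dimensional space $L^r(\mu)$, $1\le r\le\infty$, has the Ilmanen property if and only if $2\le r<\infty$. Every space $c_0(\Gamma)$ has it.*

**Proof** For $r<\infty$ the space $L^r(\mu)$ contains no copy of $c_0$. It is 2-uniformly smooth for $r\ge2$. For $r<2$ it fails to have type $2$, so it has no equivalent 2-uniformly smooth norm. The space $L^\infty(\mu)$ is not an Asplund space, so it has no $C^1$ partitions of unity. The space $c_0(\Gamma)$ admits $C^\infty$ partitions of unity [21]. ■

**Remark** Theorem 3.5 covers all Banach spaces, but two cases involving contact are not settled here. We have not shown that $C^1$ partitions of unity can replace property (A) in Theorem 4.1. Nor have we proved the converse of Theorem 5.1(i) for every space containing $c_0$.

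## References

[1] D. Azagra, R. Fry and L. Keener, *Smooth extensions of functions on separable Banach spaces.* Math. Ann. **347**(2010), 285–297.

[2] G. Belitskii and V. Rayskin, *A new method of extension of local maps of Banach spaces. Applications and examples.* Contemp. Math. **733**, Amer. Math. Soc., 2019.

[3] P. Bernard, *Lasry-Lions regularization and a lemma of Ilmanen.* Rend. Semin. Mat. Univ. Padova **124**(2010), 221–229.

[4] M. Cepedello Boiso, *On regularization in superreflexive Banach spaces by infimal convolution formulas.* Studia Math. **129**(1998), 265–284.

[5] A. Daniilidis and P. Georgiev, *Approximate convexity and submonotonicity.* J. Math. Anal. Appl. **291**(2004), 292–301.

[6] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces.* Longman, Harlow, 1993.

[7] I. Ekeland and G. Lebourg, *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces.* Trans. Amer. Math. Soc. **224**(1976), 193–216.

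[8] M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives.* Israel J. Math. **44**(1983), 262–276.

[9] A. Fathi and M. Zavidovique, *Ilmanen's lemma on insertion of $C^{1,1}$ functions.* Rend. Semin. Mat. Univ. Padova **124**(2010), 203–219.

[10] J. Frontisi, *Smooth partitions of unity in Banach spaces.* Rocky Mountain J. Math. **25**(1995), 1295–1304.

[11] P. Hájek and M. Johanis, *Smooth approximations.* J. Funct. Anal. **259**(2010), 561–582.

[12] T. Ilmanen, *The level-set flow on a manifold.* Proc. Sympos. Pure Math. **54**, Part 1, Amer. Math. Soc., 1993, 193–204.

[13] M. Jiménez-Sevilla and L. Sánchez-González, *Smooth extension of functions on a certain class of non-separable Banach spaces.* J. Math. Anal. Appl. **378**(2011), 173–183.

[14] V. Kryštof, *Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions.* Comment. Math. Univ. Carolin. **59**(2018), 223–231.

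[15] V. Kryštof, *Further generalized versions of Ilmanen's lemma on insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions.* Comment. Math. Univ. Carolin. **62**(2021), 445–455.

[16] E. B. Leach and J. H. M. Whitfield, *Differentiable functions and rough norms on Banach spaces.* Proc. Amer. Math. Soc. **33**(1972), 120–126.

[17] H. V. Ngai, D. T. Luc and M. Théra, *Approximate convex functions.* J. Nonlinear Convex Anal. **1**(2000), 155–176.

[18] J.-P. Penot, *Differentiability properties of optimal value functions.* Canad. J. Math. **56**(2004), 825–842.

[19] M. E. Rudin, *A new proof that metric spaces are paracompact.* Proc. Amer. Math. Soc. **20**(1969), 603.

[20] C. Stegall, *The Radon-Nikodym property in conjugate Banach spaces.* Trans. Amer. Math. Soc. **206**(1975), 213–223.

[21] H. Toruńczyk, *Smooth partitions of unity on some non-separable Banach spaces.* Studia Math. **46**(1973), 43–51.
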